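# Learning AC⁰ with a Threshold Gate to Inverse-Polynomial Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan and Servedio [GS10] proved a Fourier concentration bound for $\mathsf{AC}^0$ circuits with an arbitrary-weight threshold gate at the output. Combined with the recent proof of the asymptotic Gotsman–Linial conjecture [Ope26], their argument learns such circuits of size $M$ and depth $d$ from uniform random examples in time $n^{O(t)}$, where $t=2^{O(d)}(\log M)^d/\epsilon^2$. This gives nothing at error $\epsilon=n^{-1/2}$, and no concentration bound can avoid the factor $1/\epsilon^2$.

We reduce the exponent to $t=(\log(M/\epsilon))^{O(d+\sqrt{\log(1/\epsilon)})}$. Polynomial-size circuits can therefore be learned to any inverse-polynomial error in time $2^{n^{o(1)}}$. The algorithm rests on a structural theorem: the Fourier coefficients up to level $t$ robustly determine the circuit to within $\epsilon$, even when far more than $\epsilon$ of the Fourier weight lies above that level. We also show that the term $\sqrt{\log(1/\epsilon)}$ in this theorem is necessary.

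The proof uses random restrictions and determinant inequalities for polynomials on subsets of the cube.

## 1 Introduction

Linial, Mansour and Nisan [LMN93] learned $\mathsf{AC}^0$ under the uniform distribution by estimating its low-degree Fourier coefficients. Jackson, Klivans and Servedio [JKS02] used boosting to allow a Majority gate at the output. Their algorithm runs in quasi-polynomial time even for inverse-polynomial error. They asked what can be done when the output gate has arbitrary weights. This class is denoted $\mathsf{TAC}^0$.

The main theorem of Gopalan and Servedio [GS10, Theorem 10 and Corollary 11] states that a size-$M$, depth-$d$ $\mathsf{TAC}^0$ circuit has Fourier weight $O(\epsilon)$ above level

$$t=(\log M)^{O(d)}\,2^{O((\log M)^{2/3})}\,\epsilon^{-O((\log M)^{1/3})},$$

and so is learnable in time $n^{O(t)}$. The proof relies on sensitivity bounds for polynomial threshold functions (PTFs). Kane [Kan14] improved those bounds, and Chen, Santhanam and Srinivasan [CSS18] used his result to handle more threshold gates. In 2026, OpenAI [Ope26] proved that degree-$k$ PTFs have total influence at most $8k\sqrt n$, settling the asymptotic conjecture of Gotsman and Linial [GL94]. As a result, the conditional bound

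$$t=2^{O(d)}(\log M)^d/\epsilon^2 \tag{1}$$

of [GS10, Theorem 14] now holds unconditionally. To our knowledge, (1) gives the fastest known algorithm for $\mathsf{TAC}^0$.

A large gap between the weighted and unweighted cases remains. At $\epsilon=n^{-1/2}$, the algorithm of [JKS02] is still quasi-polynomial, whereas (1) is no better than reading the whole truth table. Sharper concentration bounds cannot help, because Majority itself has Fourier weight $\Omega(t^{-1/2})$ above level $t$ for $t\le n/2$ [O'D14, Section 5.3].

### 1.1 Our Results

#### 1.1.1 Learning with small error

Call $g:\{-1,1\}^n\to[-1,1]$ *aligned* with a Boolean function $f$ if $g(x)f(x)\ge0$ for all $x$. Our main result, Theorem 9, says that if $g$ is aligned with a size-$M$, depth-$d$ $\mathsf{TAC}^0$ circuit $C$ and $\mathbf E|g|\ge\epsilon$, then

$$\sum_{|\alpha|\le t}\widehat g(\alpha)^2\ge2^{-t}\qquad\text{for}\qquad t=(\log(M/\epsilon))^{O\left(d+\sqrt{\log(1/\epsilon)}\right)}. \tag{2}$$

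Taking $g=(C-F)/2$ shows that any $[-1,1]$-valued function $F$ whose coefficients up to level $t$ are close enough to those of $C$ is $2\epsilon$-close to $C$ in $L_1$.

It follows that $\mathsf{TAC}^0$ is learnable from uniform random examples in time $n^{O(t)}$ (Corollary 10). For constant depth, $M=\mathrm{poly}(n)$ and $\epsilon=1/\mathrm{poly}(n)$, the running time is

$$n^{2^{O(\sqrt{\log n}\,\log\log n)}}=2^{n^{o(1)}}.$$

For constant $d$, the exponent in (2) is smaller than (1) once $\log(1/\epsilon)$ exceeds a constant multiple of $(\log\log M)^2$. It is $\epsilon^{-o(1)}$ when $\log(1/\epsilon)=\omega((\log\log M)^2)$. For constant $\epsilon$ we do not improve on (1).

Statements like (2) are known as robust Chow theorems. De, Diakonikolas, Feldman and Servedio [DDFS14] proved one for halfspaces with quasi-polynomial precision. Diakonikolas and Kane [DK19] proved one for degree-$k$ PTFs that uses only levels up to $k$, with Ackermann-type precision. Circuits require PTFs of growing degree, and we obtain usable precision by reading more levels. For degree-$k$ PTFs with $k\ge2$, we prove (2) with $t=k^{O(\sqrt{\log(1/\epsilon)})}$, independent of $n$.

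#### 1.1.2 A simulation and a lower bound

1. There is a threshold gate whose exact computation by Majority-of-$\mathsf{AC}^0$ circuits needs size $2^{n^{\Omega(1)}}$ [GS10, Theorem 21]. In contrast, we show that every polynomial-size $\mathsf{TAC}^0$ circuit is computed to inverse-polynomial error by such a circuit of depth two and size $2^{n^{o(1)}}$. (See Section 4.2.)

2. The inequality in (2) requires $t\ge2^{\Omega(\sqrt{\log(1/\epsilon)})}$, already for quadratic PTFs and for depth-two circuits of size at most $1/\epsilon$. So for PTFs of any fixed degree $k\ge2$, the best possible $t$ is $2^{\Theta(\sqrt{\log(1/\epsilon)})}$. This bound concerns the structural theorem, and does not rule out faster algorithms of another kind. (See Section 5.)

## 2 Preliminaries

### 2.1 Circuits and polynomial threshold functions

A depth-$d$ $\mathsf{TAC}^0$ circuit is a linear threshold gate with real weights whose inputs are AND/OR circuits of depth at most $d-1$ over literals. Its size $M\ge2$ bounds the number of gates. It is an $\mathsf{MAC}^0$ circuit if the output gate is Majority.

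A degree-$k$ PTF is a function $\operatorname{sign}(q)$, where $q$ is a real polynomial of degree at most $k$. After a small shift, we may assume that $q$ has no zero on the cube. We write $\log$ for the base-two logarithm.

### 2.2 Fourier background

Expectations over a cube are uniform, and $\mu(A)$ denotes the density of a set $A$. We write $\chi_\alpha(x)=\prod_{j\in\alpha}x_j$ and $\widehat h(\alpha)=\mathbf E[h\chi_\alpha]$. For $\sigma\in[-1,1]$, the noise stability of $h$ is

$$\mathrm{Stab}_\sigma(h)=\sum_\alpha\sigma^{|\alpha|}\widehat h(\alpha)^2=\mathbf E[h(x)h(y)],$$

where $y$ is obtained from $x$ by flipping each bit independently with probability $(1-\sigma)/2$. On $[0,1]$ it is nonnegative and nondecreasing in $\sigma$.

### 2.3 Random restrictions and projections

A restriction $\rho\sim\mathcal R_p$ leaves each variable free with probability $p$ and otherwise fixes it uniformly. We write $h_\rho$ and $A_\rho$ for the restricted function and set. The probabilistic form of noise stability gives

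$$\mathbf E_{\rho\sim\mathcal R_p}\mathrm{Stab}_{1-\delta}(h_\rho)=\mathrm{Stab}_{1-p\delta}(h)\qquad(0\le\delta\le1). \tag{3}$$

By [LMN93, Lemma 2], an $\mathsf{AC}^0$ circuit of size $M$ and depth $D$, restricted with $p=10^{-D}k^{1-D}$, has Fourier degree greater than $k$ with probability at most $M2^{-k}$. Restricting further cannot raise the degree. A union bound over the inputs to the top gate, as in [GS10], gives the following.

**Lemma 1.** *Let $C$ be a size-$M$, depth-$d$ $\mathsf{TAC}^0$ circuit, and let $p\le(10k)^{1-d}$. For $\rho\sim\mathcal R_p$, the function $C_\rho$ is a degree-$k$ PTF except with probability $M^22^{-k}$.*

We also use random bucketing, as in [DRST14]. A *projection* $\pi\sim\mathcal P_m$ replaces each $x_j$ independently by a uniform element of $\{\pm z_1,\dots,\pm z_m\}$. This yields a function $h_\pi$, or a set $A_\pi$, on $\{-1,1\}^m$. Projections do not raise degree, and $m$ may exceed $n$.

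Suppose that $m'$ divides $m$. Split $z_1,\dots,z_m$ into $m'$ equal groups, and identify the variables within each group, one at a time, with independent uniform signs. This turns $\mathcal P_m$ into $\mathcal P_{m'}$.

### 2.4 Sketch of the argument

After random rounding, an aligned function has the form $g=C\cdot1_A$. We bound its noise stability from below in three stages.

1. A random restriction turns $C$ into a PTF $\operatorname{sign}(q)$. We choose its strength so that the noise stability of $1_A$ also becomes fairly close to $\mu(A)^2$.

2. We project to $m$ variables and consider the Gram matrix of the characters of degree at most $K$ on $A$. Its rank is the Hilbert function of $A$, which Smolensky [Smo93] used in circuit complexity. By Stage 1, the normalized rank has little room to grow with $m$, so there is a long range of $m$ over which it barely grows. At the end of this range, we show that few nonzero eigenvalues are small. We bound small eigenvalues through the integrality of a determinant, an idea used in [BP89, Lüc94].

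3. For a polynomial $v$, the functions $q^lv$ and $q^{l+1}v$ have nonnegative inner product against $g$. A convexity argument finds an $l$ for which this pairing is substantial. Stage 2 lets us convert that into noise stability of $g$.

Inner products weighted by $|q|$ on spaces of polynomials are also central to [Ope26], though our proof uses no result from that paper.

## 3 Restrictions and Gram Matrices

Throughout this section, fix an integer $k\ge2$ and put

$$I=2^{14}k,\qquad \theta=\frac1{8Ik},\qquad \lambda=e^{-2\theta},\qquad \eta=\frac{\theta^2}{8}.$$

Note that $1/\eta$ is an integer and is $k^{O(1)}$.

### 3.1 Stage 1: Choosing the restriction

**Lemma 2.** *Let $A\subseteq\{-1,1\}^n$ have density $\mu>0$, and let $J\ge1$ be an integer. Suppose that for every $p\le p_0$, the restriction $f_\rho$, $\rho\sim\mathcal R_p$, is a degree-$k$ PTF except with probability $\mu^2/4$. Then there is $p\in[p_0\eta^{J-1},p_0]$ such that, with probability at least $\mu^2/4$ over $\rho\sim\mathcal R_p$, all of the following hold:*

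*(a) $f_\rho$ is a degree-$k$ PTF;*

*(b) $\mu(A_\rho)\ge\mu/2$;*

*(c) $\mathrm{Stab}_{1-\eta}(1_{A_\rho})\le4\mu^{-1/J}\mu(A_\rho)^2$.*

**Proof:** Let $\psi(p)=\mathrm{Stab}_{1-p}(1_A)$, which lies in $[\mu^2,\mu]$. Hence some $p=p_0\eta^j$ with $0\le j<J$ satisfies $\psi(p\eta)\le\mu^{-1/J}\psi(p)$. By (3),

$$\mathbf E[\mu(A_\rho)^2]=\psi(p),\qquad \mathbf E\,\mathrm{Stab}_{1-\eta}(1_{A_\rho})=\psi(p\eta).$$

Consider the contributions to the first expectation. Restrictions violating (a) contribute at most $\mu^2/4\le\psi(p)/4$, and so do those violating (b). Those violating (c) contribute at most $\mu^{1/J}\psi(p\eta)/4\le\psi(p)/4$. The remaining restrictions contribute at least $\psi(p)/4\ge\mu^2/4$. Since $\mu(A_\rho)^2\le1$, they have at least this probability. ■

### 3.2 Gram matrices and noise stability

For $h:\{-1,1\}^m\to\mathbb R$ and an integer $K\ge0$, define

$$G_K(h)=\big(\mathbf E[h\chi_\alpha\chi_\beta]\big)_{|\alpha|,|\beta|\le K}.$$

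We combine all values of $K$ through the weighted sum

$$\langle a_K\rangle=\frac{1-\lambda}{(1+\lambda)^m}\sum_{K\ge0}\lambda^Ka_K.$$

If $a_K=\sum_{|\beta|\le K}c(\beta)$, then $\langle a_K\rangle$ is the mean of $c(\beta)$ under the distribution $\Pr[\beta]=\lambda^{|\beta|}/(1+\lambda)^m$. In particular, the dimension of $G_K$ has weighted sum $1$. Since $\lambda^{-2Ik}=e^{1/2}$, every nonnegative sequence satisfies

$$\langle a_{K+2Ik}\rangle\le2\langle a_K\rangle. \tag{4}$$

For $A\subseteq\{-1,1\}^m$, let $T_K$ be the matrix $(2^{-m/2}\chi_\alpha(z))_{z\in A,\,|\alpha|\le K}$. Its column space $W_K\subseteq\mathbb R^A$ consists of the polynomials of degree at most $K$, restricted to $A$. The matrix $G_K(1_A)=T_K^\top T_K$ has all its eigenvalues in $[0,1]$.

Let $r_K$ be the rank of this matrix. Given $b>0$, let $s_K$ be the number of its eigenvalues in $(0,e^{-b})$. Define

$$R(A)=\langle r_K\rangle,\qquad S_b(A)=\langle s_K\rangle.$$

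Since $\langle\operatorname{tr}G_K(1_A)\rangle=\mu(A)$, we have

$$\mu(A)\le R(A)\le1. \tag{5}$$

**Lemma 3.** *For every $h:\{-1,1\}^n\to[-1,1]$,*

$$\mathbf E_{\pi\sim\mathcal P_m}\big\langle\|G_K(h_\pi)\|_F^2\big\rangle\le\mathrm{Stab}_{1-\eta}(h)+2e^{-\eta m/8},$$

*where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof:** The $(\alpha,\beta)$ entry of $G_K(h_\pi)$ is $\widehat{h_\pi}(\alpha\triangle\beta)$. Using $\max(|\alpha|,|\beta|)\ge(|\alpha|+|\beta|)/2$, we get

$$\big\langle\|G_K(h_\pi)\|_F^2\big\rangle=\sum_{\alpha,\beta}\frac{\lambda^{\max(|\alpha|,|\beta|)}}{(1+\lambda)^m}\,\widehat{h_\pi}(\alpha\triangle\beta)^2\le\sum_\gamma\Big(\frac{2\sqrt\lambda}{1+\lambda}\Big)^{|\gamma|}\widehat{h_\pi}(\gamma)^2.$$

Now $2\sqrt\lambda/(1+\lambda)=1/\cosh\theta\le1-2\eta$, so the right side is at most $\mathrm{Stab}_{1-2\eta}(h_\pi)$.

The noise in this last quantity flips $X\sim\mathrm{Bin}(m,\eta)$ of the $z$-variables. Conditioned on $X$ and averaged over $\pi$, it flips each bit of a uniform $x$ independently with probability $X/m$. Therefore

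$$\mathbf E_\pi\mathrm{Stab}_{1-2\eta}(h_\pi)=\mathbf E_X\mathrm{Stab}_{1-2X/m}(h).$$

By Chernoff bounds, $\eta m/2\le X\le2\eta m$ except with probability $2e^{-\eta m/8}$. In that range, $0\le1-2X/m\le1-\eta$. ■

### 3.3 Stage 2: Few nonzero eigenvalues are small

We need two determinant inequalities. The first is arithmetic. Write $u_+=\max(u,0)$ and put

$$\Delta_K=\sum_{|\beta|\le K}(m-2|\beta|-2\theta m)_+.$$

Under the distribution on $\beta$ above, $m-2|\beta|$ is a sum of $m$ independent signs, each of mean $\tanh\theta\le\theta$. Hoeffding's inequality gives

$$\langle\Delta_K\rangle\le\int_{\theta m}^\infty e^{-u^2/(2m)}\,du\le\theta^{-1}e^{-4\eta m}. \tag{6}$$

**Lemma 4.** *If $B\subseteq A$ indexes $r$ linearly independent rows of $T_K$, then*

$$\det\big((T_KT_K^\top)_{B,B}\big)\ge\max\big\{2^{-mr},\ e^{-2\theta mr-\Delta_K}\big\}.$$

*In particular, the nonzero eigenvalues of $G_K(1_A)$ have product at least $2^{-mr_K}$.*

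**Proof:** Let $X=(\chi_\alpha(z))_{z\in B,\,|\alpha|\le K}$. With $y_j=(1-z_j)/2\in\{0,1\}$, we have

$$\chi_\alpha(z)=\sum_{\beta\subseteq\alpha}(-2)^{|\beta|}\prod_{j\in\beta}y_j.$$

So $X=YDZ$, where $Y$ and $Z$ are integer matrices and $D=\operatorname{diag}((-2)^{|\beta|})_{|\beta|\le K}$.

Let $\beta_1,\dots,\beta_r$ be $r$ distinct sets of the smallest possible sizes. They all have size at most $K$. By Cauchy–Binet, every $r\times r$ minor of $X$ is an integer multiple of $2^{\sum_j|\beta_j|}$. At least one minor is nonzero, and $\det(XX^\top)$ is the sum of their squares. Hence

$$\det\big((T_KT_K^\top)_{B,B}\big)=2^{-mr}\det(XX^\top)\ge2^{-\sum_j(m-2|\beta_j|)}.$$

The sum in the exponent is at most $mr$, and also at most $2\theta mr+\Delta_K$. This proves the first claim.

The product of the nonzero eigenvalues equals the sum of the principal $r_K\times r_K$ minors of $T_KT_K^\top$. These are nonnegative, and the first claim applies to at least one of them. ■

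The second inequality compares cubes of different dimensions. For a positive function $w$ on a cube, let $\Lambda(w)=\langle\ln\det G_K(w)\rangle$, using the weights for that cube's dimension.

**Lemma 5.** *Let $m\ge2$ and $w:\{-1,1\}^m\to(0,\infty)$. Let $w^\pm$ be the functions of $m-1$ variables obtained by substituting $z_m=\pm z_1$. Then*

$$\Lambda(w)\ge\tfrac12\big(\Lambda(w^+)+\Lambda(w^-)\big).$$

**Proof:** The following functions form an orthonormal basis of the polynomials of degree at most $K$:

- $u_\beta^\pm=(z_1\pm z_m)\chi_\beta/\sqrt2$, for $\beta\subseteq[m-1]$ with $|\beta|\le K-1$;
- $\chi_\alpha$, for $\alpha\subseteq\{2,\dots,m-1\}$ with $|\alpha|\in\{K-1,K\}$.

Indeed, the characters $z_m\chi_\beta$ are exactly those of degree at most $K$ that involve $z_m$. The characters $z_1\chi_\beta$ and $\chi_\alpha$ list all the others once each.

On the $(m-1)$-dimensional cube, use the basis $(z_1\chi_\beta),(\chi_\alpha)$ to write

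$$G_K(w^\pm)=\begin{pmatrix}B_\pm&Y_\pm\\Y_\pm^\top&Z_\pm\end{pmatrix},\qquad \Sigma_\pm=Z_\pm-Y_\pm^\top B_\pm^{-1}Y_\pm.$$

Here $B_\pm=G_{K-1}(w^\pm)$, and an empty matrix has determinant $1$.

The function $u_\beta^\pm$ equals $\sqrt2z_1\chi_\beta$ on the half-cube $z_m=\pm z_1$ and vanishes on the other half. In our basis, $G_K(w)$ therefore becomes

$$\begin{pmatrix}B_+&0&Y_+/\sqrt2\\0&B_-&Y_-/\sqrt2\\Y_+^\top/\sqrt2&Y_-^\top/\sqrt2&(Z_++Z_-)/2\end{pmatrix}.$$

Its determinant is $\det B_+\det B_-\det\frac{\Sigma_++\Sigma_-}{2}$. The function $\ln\det$ is concave on positive definite matrices, and $\det G_K(w^\pm)=\det B_\pm\det\Sigma_\pm$. Thus

$$\ln\det G_K(w)\ge\frac12\sum_\pm\Big(\ln\det G_K(w^\pm)+\ln\det G_{K-1}(w^\pm)\Big).$$

Multiply by $(1-\lambda)\lambda^K(1+\lambda)^{-m}$ and sum over $K$. The two terms in parentheses produce a factor $1+\lambda$, which gives the weights for dimension $m-1$. ■

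**Lemma 6.** *Let $A\subseteq\{-1,1\}^n$ have density $\mu>0$, and suppose $\mathrm{Stab}_{1-\eta}(1_A)\le\Gamma\mu^2$ with $\Gamma\ge1$. There is an integer $b$ with*

$$\ln(8/\mu)\le b\le k^{O(\log(2\Gamma))}\log(2/\mu)$$

*such that, for $m=64b/\eta$ and $\pi\sim\mathcal P_m$, we have $\mathbf E\,S_b(A_\pi)\le\frac1{32}\mathbf E\,R(A_\pi)$.*

**Proof:** Set

$$m_0=\lceil(16/\eta)\ln(2/\mu)\rceil,\qquad m_j=(6400/\eta)^jm_0,\qquad R_j=\mathbf E_{\pi\sim\mathcal P_{m_j}}R(A_\pi).$$

Every symmetric matrix $G$ satisfies $\operatorname{tr}G\le\sqrt{\operatorname{rank}G}\,\|G\|_F$. So Cauchy–Schwarz and Lemma 3, in dimension $m_0$, give

$$\mu^2=\big(\mathbf E\langle\operatorname{tr}G_K(1_{A_\pi})\rangle\big)^2\le R_0\,(\Gamma\mu^2+\mu^2/2).$$

Hence $R_0\ge1/(2\Gamma)$. Since every $R_j$ is at most $1$, some $j=O(\log(2\Gamma))$ satisfies $R_{j+1}\le1.01R_j$. Take $b=100m_j$. This lies in the stated range, and $m=m_{j+1}$.

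Let $w=1+e^b1_A$. Then $\ln\det G_K(w_\pi)=\sum_\xi\ln(1+e^b\xi)$, where $\xi$ runs over the nonzero eigenvalues of $G_K(1_{A_\pi})$. In dimension $m_j$, Lemma 4 gives

$$\mathbf E_{\pi\sim\mathcal P_{m_j}}\Lambda(w_\pi)\ge(b-m_j)R_j=0.99\,bR_j.$$

In dimension $m$, write $S=\mathbf E\,S_b(A_\pi)$. An eigenvalue below $e^{-b}$ contributes at most $1$ to the sum, and any other contributes at most $b+1$. Thus

$$\mathbf E_{\pi\sim\mathcal P_m}\Lambda(w_\pi)\le b(R_{j+1}-S)+R_{j+1}.$$

Apply Lemma 5 to each of the identifications that turn $\mathcal P_m$ into $\mathcal P_{m_j}$. This shows that the second expectation is at least the first. As $b\ge200$, we obtain $R_{j+1}-S\ge0.98R_j$. It follows that $S\le0.03R_j$ and $R_{j+1}\ge0.98R_j$, so $S\le R_{j+1}/32$. ■

### 3.4 Stage 3: Detecting the sign of a polynomial

The next lemma makes no assumption on the magnitudes of the values of $q$. This is what allows arbitrary weights in the threshold gate.

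**Lemma 7.** *Let $b\ge1$ be an integer and $m=64b/\eta$. Let $q$ have degree at most $k$ and no zero on $\{-1,1\}^m$. For $A\subseteq\{-1,1\}^m$ and $g=1_A\operatorname{sign}(q)$,*

$$2e^{4b}\big\langle\|G_K(g)\|_F^2\big\rangle\ge\tfrac78R(A)-4S_b(A)-e^{-b}.$$

**Proof:** We may assume that $A$ is nonempty. Fix $K$, and put

$$r=r_K,\qquad H_K=2\theta mr_K+\Delta_K,\qquad K'=K+2Ik.$$

Let $Q$ and $F$ be the diagonal matrices on $\mathbb R^A$ with entries $q(z)$ and $\operatorname{sign}(q(z))$. Let $V$ have $r$ orthonormal columns spanning $W_K$.

*Choosing a power of $q$.* Call $B\subseteq A$ a basis if it indexes $r$ independent rows of $V$, or equivalently of $T_K$. The matrix $T_KT_K^\top$ has range $W_K$ and norm at most $1$, so $VV^\top\succeq T_KT_K^\top$. By Lemma 4, every basis satisfies $\det(V_B)^2\ge e^{-H_K}$.

Let $\omega(B)=\prod_{z\in B}|q(z)|$, and let $\omega_*$ be its maximum over bases. Cauchy–Binet gives

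$$\varphi(u):=\ln\frac{\det(V^\top|Q|^uV)}{\omega_*^{\,u}}=\ln\sum_{B\text{ a basis}}\det(V_B)^2\Big(\frac{\omega(B)}{\omega_*}\Big)^u.$$

So $\varphi$ is convex and nonincreasing, with $\varphi(0)=0$. Keeping only a maximizing basis shows that $\varphi\ge-H_K$.

The decrements $a_u=\varphi(u)-\varphi(u+1)$, for $u=0,1,\dots$, are therefore nonnegative and nonincreasing, and their sum is at most $H_K$. Consequently

$$\sum_{l=I}^{2I-1}(a_{2l}-a_{2l+1})\le a_{2I}\le\frac{H_K}{2I}.$$

We can thus choose $l$ with $I\le l<2I$ and

$$\varphi(2l)-2\varphi(2l+1)+\varphi(2l+2)\le\frac{H_K}{2I^2}. \tag{7}$$

*Pairing consecutive powers.* The matrix $U_j=Q^jV(V^\top Q^{2j}V)^{-1/2}$ has orthonormal columns spanning $q^jW_K$. For $j\le2I$, this space lies in $W_{K'}$. Since $Q^lFQ^{l+1}=|Q|^{2l+1}$, inequality (7) gives

$$\det(U_l^\top FU_{l+1})=\exp\Big(\varphi(2l+1)-\frac{\varphi(2l)+\varphi(2l+2)}2\Big)\ge e^{-H_K/(4I^2)}.$$

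All singular values of $U_l^\top FU_{l+1}$ are at most $1$. Hence at least $r-H_K/(4I^2b)$ of them are at least $e^{-b}$.

Let $E$ be the orthogonal projection onto $W_{K'}$. As $U_l^\top FU_{l+1}=U_l^\top(EFE)U_{l+1}$, the matrix $EFE$ has at least as many singular values that are at least $e^{-b}$.

*Discarding small eigenvalues.* Let $E'$ be the orthogonal projection onto the span of the eigenvectors of $T_{K'}T_{K'}^\top$ with eigenvalue at least $e^{-b}$. Then $E-E'$ has rank $s_{K'}$, so $EFE-E'FE'$ has rank at most $2s_{K'}$. Passing to $E'FE'$ therefore loses at most $2s_{K'}$ of the large singular values.

By the singular value decomposition of $T_{K'}$, we can write $E'=T_{K'}L$ with $\|L\|\le e^{b/2}$. Since $G_{K'}(g)=T_{K'}^\top FT_{K'}$, we have $E'FE'=L^\top G_{K'}(g)L$. So each singular value of $G_{K'}(g)$ is at least $e^{-b}$ times the corresponding singular value of $E'FE'$. We conclude that

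$$e^{4b}\|G_{K'}(g)\|_F^2\ge r_K-\frac{H_K}{4I^2b}-2s_{K'}.$$

Now take the weighted sum over $K$, and apply (4) to the two terms indexed by $K'$. Our parameters satisfy $2\theta m/(4I^2b)=1/8$, and (6) gives $\langle\Delta_K\rangle/(4I^2b)\le e^{-b}$. The lemma follows. ■

Stages 2 and 3 together give a bound that does not depend on $n$.

**Corollary 8.** *Let $f$ be a degree-$k$ PTF on $\{-1,1\}^n$, and let $A,\mu,\Gamma$ be as in Lemma 6. Then*

$$\mathrm{Stab}_{1-\eta}(f\cdot1_A)\ge\exp\big(-k^{O(\log(2\Gamma))}\log(2/\mu)\big).$$

**Proof:** Take $b$ and $m$ from Lemma 6. Apply Lemma 7 to each projection $\pi\sim\mathcal P_m$ and average. Using Lemma 3 on the left, and Lemma 6 and (5) on the right, we get

$$2e^{4b}\big(\mathrm{Stab}_{1-\eta}(f\cdot1_A)+2e^{-8b}\big)\ge\tfrac34\,\mathbf E\,R(A_\pi)-e^{-b}\ge\mu/2.$$

Since $\mu\ge8e^{-b}$, the stability is at least $2e^{-5b}-2e^{-8b}\ge e^{-5b}$. ■

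## 4 Proof of the Main Results

### 4.1 The structural theorem

**Theorem 9.** *Let $C$ be a size-$M$, depth-$d$ $\mathsf{TAC}^0$ circuit and let $0<\epsilon\le1/2$. Every $g$ that is aligned with $C$ and has $\mathbf E|g|\ge\epsilon$ satisfies*

$$\sum_{|\alpha|\le t}\widehat g(\alpha)^2\ge2^{-t}\qquad\text{for}\qquad t=(\log(M/\epsilon))^{O\left(d+\sqrt{\log(1/\epsilon)}\right)}.$$

*If $C$ is instead a degree-$k$ PTF with $k\ge2$, the same holds with $t=k^{O(\sqrt{\log(1/\epsilon)})}$. The implied constants are absolute.*

**Proof:** For a circuit, set $k=\lceil2\log(4M/\epsilon)\rceil$ and $p_0=(10k)^{1-d}$. For a PTF, set $p_0=1$. In either case, for every $p\le p_0$, the function $C_\rho$ is a degree-$k$ PTF except with probability $\epsilon^2/16$. For circuits this is Lemma 1. Put

$$J=\big\lceil\sqrt{\log(2/\epsilon)}\,\big\rceil,\qquad\delta=p_0\eta^J.$$

First suppose that $g=C\cdot1_A$ with $\mu(A)\ge\epsilon/2$. Take $p$ from Lemma 2. With probability at least $\epsilon^2/16$, Corollary 8 applies to $C_\rho$ and $A_\rho$, with density at least $\epsilon/4$ and $\Gamma=4\cdot2^J$. For all other restrictions, the stability is nonnegative. Since $p\eta\ge\delta$, equation (3) gives

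$$\mathrm{Stab}_{1-\delta}(g)\ge\mathbf E_\rho\mathrm{Stab}_{1-\eta}(g_\rho)\ge\frac{\epsilon^2}{16}\exp\big(-k^{O(J)}\log(8/\epsilon)\big)\ge e^{-B}, \tag{8}$$

where $B=k^{O(J)}$.

For general $g$ we round randomly, as in [DK19, Section 3.1]. Add irrelevant variables to reach dimension $n'$. Put each point $x$ in $A$ independently with probability $|g(x)|$, and let $g'=C\cdot1_A$. The values $g'(x)$ are independent and have means $g(x)$. A point equals its noisy copy with probability $(1-\delta/2)^{n'}$, so

$$\mathbf E_A\mathrm{Stab}_{1-\delta}(g')\le\mathrm{Stab}_{1-\delta}(g)+(1-\delta/2)^{n'}.$$

As $n'\to\infty$, we have $\mu(A)\ge\epsilon/2$ with probability tending to $1$. Applying (8) to $g'$ and taking the limit gives $\mathrm{Stab}_{1-\delta}(g)\ge e^{-B}$.

Finally, let $t\ge(B+1)/\delta$. The levels above $t$ contribute at most $e^{-\delta t}\le e^{-B-1}$ to this stability. Therefore

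$$\sum_{|\alpha|\le t}\widehat g(\alpha)^2\ge e^{-B-1}\ge2^{-t}.$$

Since $(B+1)/\delta=k^{O(J)}/p_0$, both bounds on $t$ follow. ■

### 4.2 Learning and its consequences

To turn Theorem 9 into an algorithm, we use the reconstruction procedure of [TTV09, Fel12, DDFS14]. We include its short analysis.

**Corollary 10.** *Size-$M$, depth-$d$ $\mathsf{TAC}^0$ circuits can be learned to error $\epsilon$ from uniform random examples, with success probability $0.99$, in time $n^{O(t)}$, where*

$$t=(\log(M/\epsilon))^{O\left(d+\sqrt{\log(1/\epsilon)}\right)}.$$

*The hypothesis is a degree-$t$ PTF with integer coefficients whose absolute values sum to $n^{O(t)}$.*

**Proof:** Take an integer $t$ from Theorem 9 for accuracy $\epsilon/2$, and let $\kappa=(2n+2)^{-t}$. Every $g$ aligned with the target $C$ and satisfying $\mathbf E|g|\ge\epsilon/2$ then has $|\widehat g(\alpha)|\ge\kappa$ for some $|\alpha|\le t$.

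Let $\operatorname{clip}(u)=\max(-1,\min(1,u))$. The algorithm maintains a polynomial $h$, initially $0$. The residual $g=(C-\operatorname{clip}(h))/2$ is always aligned with $C$, and it can be evaluated on labeled examples. Each round proceeds as follows.

1. Use fresh examples to estimate $\widehat g(\alpha)$ to within $\kappa/4$, for all $|\alpha|\le t$.
2. If every estimate has magnitude less than $3\kappa/4$, output $\operatorname{sign}(h)$.
3. Otherwise, choose an $\alpha$ whose estimate has magnitude at least $3\kappa/4$. Add $\pm\kappa\chi_\alpha$ to $h$, using the sign of the estimate.

Assume that all estimates are accurate. At termination, every $|\widehat g(\alpha)|$ with $|\alpha|\le t$ is less than $\kappa$, so $\mathbf E|g|<\epsilon/2$. Every misclassified point has $|g|\ge1/2$, so the error is less than $\epsilon$.

To bound the number of rounds, let $\Phi(u)=\int_0^u\operatorname{clip}(v)\,dv$. Since $\Phi(u)\ge|u|-1/2$, the potential $\mathbf E[\Phi(h)-Ch]$ is always at least $-1/2$. It starts at $0$. As $\Phi'$ is $1$-Lipschitz, an update changes it by at most

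$$-2\kappa|\widehat g(\alpha)|+\kappa^2/2\le-\kappa^2/2.$$

So there are at most $\kappa^{-2}$ updates, and we may stop the algorithm after that many. The polynomial $h/\kappa$ has integer coefficients of total magnitude at most $\kappa^{-2}$. By Hoeffding's inequality and a union bound, $n^{O(t)}$ examples make all estimates accurate with probability $0.99$. ■

A parity of at most $t$ bits is a signed sum of at most $2^t$ indicators of conjunctions. Expanding the hypothesis in this way gives the simulation announced in the introduction.

**Corollary 11.** *With $t$ as above, every size-$M$, depth-$d$ $\mathsf{TAC}^0$ circuit agrees with a depth-two $\mathsf{MAC}^0$ circuit of size $n^{O(t)}$ on all but an $\epsilon$ fraction of inputs.*

## 5 A Lower Bound

We now show that Theorem 9 cannot hold with $t$ polylogarithmic in $M/\epsilon$. The notation in this section is independent of Section 3.

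**Theorem 12.** *Let $s\ge1$ be an integer and $K=2^s$. There are a degree-two PTF $f$ on $K^{O(1)}$ variables and a function $g$ aligned with $f$ such that*

$$\mathbf E|g|\ge2^{-O(s^2)}\qquad\text{and}\qquad\sum_{|\alpha|\le K}\widehat g(\alpha)^2<2^{-K}.$$

The function $f$ is a depth-two $\mathsf{TAC}^0$ circuit of size $2^{O(s)}$. Take $\epsilon=2^{-cs^2}$ for a large constant $c$. Then the conclusion of Theorem 9 fails for every $t\le K=2^{\Omega(\sqrt{\log(1/\epsilon)})}$.

Write $\phi\equiv\psi$ if $\phi$ and $\psi$ have the same Fourier coefficients up to level $K$. This relation is preserved by products of functions on disjoint sets of variables. The proof repeatedly squares the size of the low-degree part of $g$, using the following gadget.

**Lemma 13.** *There is a power of two $P=K^{O(1)}$ with the following property. For every integer $T\ge1$, there are a quadratic polynomial $q$ and a function $\delta$ on $K^{O(1)}T$ variables such that $0\le\delta\le P$, $\mathbf E\delta=1$, and $q=0$ on the support of $\delta$. Moreover, for every power of two $w\in[2^{-T},1/2]$ and every $\sigma\in\{-1,1\}$, there are functions $\gamma^\sigma$ and $\zeta^\sigma$ such that*

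$$\sigma\delta+\gamma^\sigma\equiv\zeta^\sigma,\qquad|\gamma^\sigma|\le P/w,\qquad|\zeta^\sigma|\le Pw,$$

*and $q\gamma^\sigma>0$ on the support of $\gamma^\sigma$.*

**Proof of Theorem 12:** Let $T=K+\log P$ and $\tau_r=2^{-2^r}/P$, so that $\tau_{r+1}=P\tau_r^2$. For $r=0,\dots,s$, we construct a nowhere-zero polynomial $q_r$ of degree at most two, and functions $g_r,h_r$, with

$$q_rg_r\ge0,\qquad|g_r|\le P^r,\qquad\mathbf E|g_r|\ge\tau_0,\qquad g_r\equiv h_r,\qquad|h_r|\le\tau_r.$$

Start with $q_0=1$ and $g_0=h_0=\tau_0$. Given stage $r$ on variables $x$, apply Lemma 13 on fresh variables $z$ with $w=\tau_r$. Let $\sigma(x)=\operatorname{sign}(h_r(x))$, and set

$$\begin{aligned}
q_{r+1}(x,z)&=q_r(x)+Wq(z),\\
g_{r+1}(x,z)&=g_r(x)\delta(z)+|h_r(x)|\,\gamma^{\sigma(x)}(z),\\
h_{r+1}(x,z)&=|h_r(x)|\,\zeta^{\sigma(x)}(z).
\end{aligned}$$

Here $W$ is large enough that $W|q(z)|>|q_r(x)|$ whenever $q(z)\ne0$.

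The first term of $g_{r+1}$ is supported where $q=0$, and the second where $q\ne0$. This gives the first three properties. The fourth follows from

$$g_{r+1}-h_{r+1}=(g_r-h_r)\delta+|h_r|\,(\sigma\delta+\gamma^\sigma-\zeta^\sigma).$$

The fifth holds because $|h_{r+1}|\le P\tau_r^2$.

Now take $f=\operatorname{sign}(q_s)$ and $g=g_s/P^s$. Then $\mathbf E|g|\ge1/(2P^{s+1})=2^{-O(s^2)}$. The Fourier weight of $g$ up to level $K$ is at most $\tau_s^2<2^{-K}$. ■

**Proof of Lemma 13:** Put $D=K+1$ and $N=2D^2$. Let $u$ and $v$ be half the sums of two disjoint blocks of $(DN)^2$ variables, so both are integers. Let $y_1,\dots,y_N$ be numbers in $2^{-T}\{0,\dots,2^T-1\}$, each encoded in binary by $T$ further variables. Define

$$\ell=y_1+\dots+y_N+2^{-T-1},\qquad q=u\ell-v.$$

For integers $|a|,|a'|\le DN$, let $\delta_{a,a'}$ be the indicator of $(u,v)=(a,a')$ divided by its probability. Central binomial estimates give $\delta_{a,a'}\le K^{O(1)}$. We take $\delta=\delta_{0,0}$. For integers $0\le a\le N$, let

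$$\nu_a^\pm=w^{-1}\,\mathbf 1[\,0<\pm(\ell-a)<w\,].$$

For $0<|j|\le D$, put $c_j=(-1)^{j+1}\binom{2D}{D+j}/\binom{2D}{D}$, so $|c_j|\le1$. The $2D$-th finite difference of a polynomial $F$ of degree less than $2D$ vanishes. Thus

$$\sum_jc_jF(j)=F(0). \tag{9}$$

We need three facts.

*(i) We have $\sum_jc_j\delta_{j,ja}\equiv\delta$ for each $a$.* By symmetrization [MP69], the conditional mean given $(u,v)$ of a character of degree at most $K$ is a polynomial in $(u,v)$ of total degree at most $K$. Apply (9) along the line $(j,ja)$.

*(ii) We have $\sum_a\nu_a^+\equiv1$.* A character of degree at most $K$ omits all the bits of some $y_i$. Averaging over that $y_i$ places $\ell\bmod1$ in $(0,w)$ with probability exactly $w$.

*(iii) We have $\nu_a^+-\nu_a^-\equiv\xi_a$ for some function $\xi_a$ of $y_1,\dots,y_N$ with $|\xi_a|\le2Dw$.* Let $\mathcal A_r$ be the operator that averages over resampling a uniformly random set of $r$ of the numbers $y_i$. It multiplies a character involving exactly $e$ of these numbers by $\binom{N-r}{e}/\binom Ne$. This is a polynomial of degree $e$ in $r$, and it equals $1$ at $r=0$. So (9) gives

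$$\xi_a:=\sum_jc_j\,\mathcal A_{2j^2}(\nu_a^+-\nu_a^-)\equiv\nu_a^+-\nu_a^-.$$

Each operator here resamples at least two numbers. The sum of two such numbers has a triangular distribution, whose point probabilities change by at most $w2^{-T}$ under a shift by $w$. The intervals defining $\nu_a^+$ and $\nu_a^-$ differ by this shift, and each contains $w2^T$ grid points. Hence $|\mathcal A_{2j^2}(\nu_a^+-\nu_a^-)|\le w$, which proves (iii).

Now let $\iota(j)=\operatorname{sign}(-\sigma jc_j)$, and define

$$\gamma^\sigma=-\sigma\sum_{a,j}c_j\,\delta_{j,ja}\,\nu_a^{\iota(j)},\qquad \zeta^\sigma=\sigma\sum_{a,\,j:\ \iota(j)=-1}c_j\,\delta_{j,ja}\,\xi_a.$$

By (i) and (ii), $\sigma\delta\equiv\sigma\sum_{a,j}c_j\delta_{j,ja}\nu_a^+$. Together with (iii), this gives $\sigma\delta+\gamma^\sigma\equiv\zeta^\sigma$.

The functions $\delta_{j,ja}$ have disjoint supports, so the size bounds hold for a suitable $P=K^{O(1)}$. On the support of the $(a,j)$ term of $\gamma^\sigma$, we have $q=j(\ell-a)$. This is nonzero and has the sign of $-\sigma c_j$, which is also the sign of that term. ■
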